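# A Short Proof of Asymptotic Normality under Random Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the aggregate Riesz estimator of Yang (2025) is asymptotically normal when dependency neighbourhoods have size $o(n^{1/4})$. The proof consists of one count of pairs, one Taylor expansion and one integration, and the only limit theorem it uses is Lévy's continuity theorem. The same count gives consistency of all three of Yang's variance estimators. We state explicitly two properties of the neighbourhoods on which the original proofs rely, and show that the theorem is false if either is omitted. Under the first property alone, asymptotic normality is equivalent to consistency of the neighbourhood variance estimator.

## 1 Introduction

A randomised experiment is usually run once, although its conclusions are meant to apply beyond the conditions in which it took place. Classical design-based inference holds the potential outcomes fixed and so conditions on those circumstances. Yang (2025) lets the outcomes depend on a latent environment $\omega$ and studies estimands such as

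$$
\mathbb E_\omega\Big[\frac1n\sum_{j=1}^n\{\tilde y_j(1,\omega)-\tilde y_j(0,\omega)\}\Big], \tag{1.1}
$$

using the representer construction of Harshaw, Wang and Sävje (2022). The central result, Theorem 4 of that paper, is asymptotic normality of the resulting estimator under local dependence. It is obtained there by quoting a Wasserstein bound of Ross (2011, Theorem 3.5).

Limit theorems of this kind are usually proved in one of three ways. The method of Stein (1972) is used by Barbour, Karoński and Ruciński (1989), Chen and Shao (2004) and Ross (2011). It requires solving the Stein equation for a class of test functions and bounding derivatives of the solutions, a step that Ross in turn quotes from elsewhere. The cumulant method of Janson (1988a) requires truncation and estimates of higher-order cumulants. The method of Tikhomirov (1980) uses a differential equation for the characteristic function. Its version for local dependence, due to Eichelsbacher and Rednoß (2023, Lemma 3.3), makes three expansions and removes a second neighbourhood for every dependent pair.

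The proof given here follows the third route and stops after the first expansion. That expansion produces a quadratic form which, in the present setting, is the variance estimator itself. The estimator concentrates by a count of pairs, which is needed for studentised inference in any case. No Stein equation, probability metric, truncation or second removal is required.

The ingredients are classical. The differential equation is Tikhomirov's. The splitting into a quadratic form and a cubic remainder goes back to Stein and is also used by Ross, and versions of the count appear in both Ross and Yang. The closest earlier argument is that of Bolthausen (1982) for stationary mixing fields, which applies this splitting to exponentials and concludes through a separate convergence lemma. Our contribution is to reduce these ingredients to a single direct estimate that covers Yang's theorem and shares its only combinatorial step with the variance theory. We do not seek Wasserstein or Kolmogorov rates, which are not part of that theorem. For the latter, see Janisch (2026).

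A second contribution concerns the hypotheses. Read literally, Yang's definition of a neighbourhood gives only pairwise independence, and under that reading the theorem is false. We prove it under the two properties that the original proofs use, with the same growth rate and no stronger moment conditions. We also show that, given the first property, consistency of the variance estimator is necessary as well as sufficient for normality.

Section 2 fixes the setting. Sections 3 and 4 state the results on normality and variance estimation, Section 5 gives the counterexample, and Section 6 concludes. The proofs are in Appendix B.

## 2 Random Potential Outcomes and the Riesz Estimator

Expectations and norms $\|\cdot\|_r$ refer to the joint law of the assignment $z$ and the environment $\omega$. As in Yang's Assumptions 1, 3 and 4, the outcome $\tilde y_j(z,\omega)$ of unit $j$ lies in a closed subspace $\mathcal M_j$ of $L^2$. Its treatment effect is given by a continuous linear functional $\theta_j$ on $\mathcal M_j$. Let $\psi_j$ be the Riesz representer, so that $\theta_j(u)=\mathbb E[u\psi_j]$ for $u\in\mathcal M_j$.

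**Definition 1 (Estimand and Estimator).** For deterministic weights $\nu_{nj}$, put $\hat\theta_j=\tilde y_j\psi_j$ and

$$
\tau_n=\sum_{j=1}^n\nu_{nj}\theta_j(\tilde y_j),\qquad
\hat\tau_n=\sum_{j=1}^n\nu_{nj}\hat\theta_j,\qquad
\sigma_n^2=\mathbb V[\hat\tau_n]. \tag{2.1}
$$

The errors $\zeta_j=\hat\theta_j-\theta_j(\tilde y_j)$ have mean zero by the definition of $\psi_j$, and $\hat\tau_n-\tau_n=\sum_j\nu_{nj}\zeta_j$.

**Assumption 1 (Bounded Weights).** For some constant $\bar\nu$, we have $0\le n\nu_{nj}\le\bar\nu$ for all $n$ and $j$.

**Assumption 2 (Moments of Order $r$).** $\sup_j\|\hat\theta_j\|_r<\infty$.

Assumption 1 is Yang's Assumption 5. Yang's Assumption 8 bounds $\|\tilde y_j\|_p$ and $\|\psi_j\|_q$ uniformly, with $1/p+1/q=1/r$, and so implies Assumption 2 by Hölder's inequality. Yang's Assumption 10(b) is the case $r=4$. We use our two assumptions only through

$$
\|\nu_{nj}\zeta_j\|_r\le \frac{K_r}{n},\qquad K_r:=2\bar\nu\sup_j\|\hat\theta_j\|_r. \tag{2.2}
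$$

## 3 Asymptotic Normality under Local Dependence

**Definition 2 (Neighbourhoods).** Sets $N_1,\dots,N_n\subset\{1,\dots,n\}$ are *neighbourhoods* if the relation $k\in N_j$ is symmetric and $\zeta_j,\zeta_k$ are independent whenever $k\notin N_j$. Write

$$
\mathcal G_n=\{(j,k):k\in N_j\},\qquad D_n=\max_j|N_j|,\qquad d_n=|\mathcal G_n|/n.
$$

Yang takes $N_j$ to be the intersection of all sets $M$ for which $U_j=(\tilde y_j,\psi_j)$ is independent of $(U_k)_{k\notin M}$. If $k$ lies outside one such set, then $U_j$ and $U_k$ are independent. Conversely, if they are independent, the complement of $\{k\}$ is such a set. Hence Yang's sets are

$$
N_j=\{k: U_j\text{ and }U_k\text{ are dependent}\}, \tag{3.1}
$$

and they satisfy Definition 2. This is enough for consistency.

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2$_{(r=2)}$, we have $\mathbb E(\hat\tau_n-\tau_n)^2\le K_2^2d_n/n$. Thus $\hat\tau_n-\tau_n\to0$ in mean square if $d_n=o(n)$, and $\hat\tau_n-\tau_n=O_p(n^{-1/2})$ if $d_n$ is bounded.*

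This is Yang's Theorem 3. A normal limit requires more than pairwise independence.

**Assumption 3 (Local Dependence).**

(a) Each $\zeta_j$ is independent of the vector $(\zeta_k)_{k\notin N_j}$.

(b) If $(j,k),(l,m)\in\mathcal G_n$ and $l,m\notin N_j\cup N_k$, then $\zeta_j\zeta_k$ and $\zeta_l\zeta_m$ are uncorrelated.

The original proofs treat both properties as part of the meaning of a neighbourhood. Part (a) is the stated hypothesis of Ross's theorem. Part (b) is used in its proof, at equation (3.15) of Ross (2011), and again in the proof of Yang's Lemma 4. Both hold for closed neighbourhoods in a dependency graph, that is, a graph in which disjoint sets of units with no edge between them are independent. Section 5 shows that neither can be dropped.

**Assumption 4 (Non-Degeneracy).** For some $\sigma_0>0$, we have $\sqrt n\,\sigma_n\ge\sigma_0$ for all $n$.

This is Yang's Assumption 9. We can now state the main theorem.

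**Theorem 2 (Asymptotic Normality).** *Let Assumptions 1, 2$_{(r=4)}$, 3 and 4 hold. Put $W_n=(\hat\tau_n-\tau_n)/\sigma_n$ and $\kappa=K_4/\sigma_0$. Then, for all $n$ and all real $t$,*

$$
\big|\mathbb E e^{\mathrm itW_n}-e^{-t^2/2}\big|
\le\frac{2\kappa^2D_n^{3/2}}{\sqrt n}+\frac{|t|\,\kappa^3D_n^2}{2\sqrt n}. \tag{3.2}
$$

*In particular, $W_n\xrightarrow{d}\mathcal N(0,1)$ if $D_n=o(n^{1/4})$.*

The last assertion is Yang's Theorem 4. The additional moment condition with $r=3$ imposed there is not needed.

## 4 Variance Estimation and Studentised Inference

For a deterministic set $\mathcal E$ of ordered pairs, define

$$
V(\mathcal E)=\sum_{(j,k)\in\mathcal E}\nu_{nj}\nu_{nk}\zeta_j\zeta_k. \tag{4.1}
$$

This statistic is computable under a null hypothesis that specifies the individual effects. Call $\mathcal E$ *admissible* if

$$
\{(j,k):\mathbb E[\zeta_j\zeta_k]\ne0\}\subset\mathcal E\subset\mathcal G_n.
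$$

The set $\mathcal G_n$ is admissible. Yang's estimators $\hat\sigma_n^2$, $\hat\sigma_{cn}^2$ and $\tilde\sigma_n^2$ sum over the dependent pairs, the correlated pairs and an intermediate set, respectively. These sets are also admissible, so one statement covers Yang's Theorems 5–7.

**Theorem 3 (Consistency of the Variance Estimators).** *Under Assumptions 1, 2$_{(r=4)}$ and 3(b), every admissible $\mathcal E$ satisfies*

$$
\mathbb E\big(nV(\mathcal E)-n\sigma_n^2\big)^2\le 4K_4^4D_n^3/n. \tag{4.2}
$$

*The error $nV(\mathcal E)-n\sigma_n^2$ is therefore $O_p(n^{-1/2}D_n^{3/2})$, and it vanishes in mean square if $D_n=o(n^{1/3})$.*

**Corollary 1 (Studentised Normality).** *Under the assumptions of Theorem 2 with $D_n=o(n^{1/4})$, any admissible sets $\mathcal E_n$ satisfy*

$$
(\hat\tau_n-\tau_n)/\sqrt{V(\mathcal E_n)}\xrightarrow{d}\mathcal N(0,1).
$$

*The ratio may be defined arbitrarily when $V(\mathcal E_n)\le0$.*

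This contains Yang's Corollaries 1–3.

Assumption 3(b) enters the proof of Theorem 2 only through the concentration of $V(\mathcal G_n)$. The next result shows that any substitute for it must also imply this concentration. None of the preceding results depends on it.

**Theorem 4 (Equivalence).** *Let Assumptions 1, 2$_{(r=4)}$, 3(a) and 4 hold, with $D_n=o(n^{1/4})$. Then $W_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $V(\mathcal G_n)/\sigma_n^2\to1$ in probability.*

## 5 A Counterexample with a Common Latent Sign

The following example adapts a standard construction of pairwise independent signs. The failure of the central limit theorem under pairwise independence is well known; see Janson (1988b).

**Example 1 (Common Latent Sign).** Let the $z_j$ be independent Bernoulli$(1/2)$ variables, and put $s_j=2z_j-1$. Take $\nu_{nj}=1/n$, $\mathcal M_j=L^2$ and

$$
\theta_j(u)=\mathbb E[u\mid z_j=1]-\mathbb E[u\mid z_j=0],
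$$

so that $\psi_j=2s_j$. The environment is independent of $z$. It consists of independent signs $\eta,\varepsilon_1,\varepsilon_2,\dots$, where the $\varepsilon_k$ are uniform and $\mathbb P(\eta=1)=p\in\{1/2,3/4\}$. Set

$$
\tilde y_{2k-1}=\tfrac12s_{2k-1}\varepsilon_k,\qquad \tilde y_{2k}=\tfrac12s_{2k}\varepsilon_k\eta .
$$

Then $\tau_n=0$, $\zeta_{2k-1}=\varepsilon_k$ and $\zeta_{2k}=\varepsilon_k\eta$. All variables are bounded, and $n\sigma_n^2\ge1$ because $\mathbb E(1+\eta)^2=4p\ge2$.

Call $\{2k-1,2k\}$ a block. Given $\eta$ and the units outside the block of $j$, the pair $(s_j,\zeta_j)$ is uniform on $\{\pm1\}^2$. Hence $U_j$ is independent of all those units jointly, and the sets (3.1) have $D_n\le2$. Every printed hypothesis of Yang's Theorem 4 therefore holds. For even $n$, however,

$$
\hat\tau_n=\frac{1+\eta}{n}\sum_{k=1}^{n/2}\varepsilon_k
$$

equals zero with probability at least $1-p$, so $W_n$ is not asymptotically standard normal.

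If $p=1/2$, the units are pairwise independent and $N_j=\{j\}$. Assumption 3(b) then holds because $\zeta_j^2=1$, so part (a) cannot be omitted.

If $p=3/4$, the two errors in a block are correlated and $N_j$ is the block of $j$. Assumption 3(a) then holds, so part (b) cannot be omitted. This case also shows that Ross's Theorem 3.5 must be read with a dependency graph, or a similar joint condition, rather than with part (a) alone.

## 6 Conclusion

Under local dependence, asymptotic normality of the aggregate Riesz estimator follows from concentration of its variance estimator by a single Taylor expansion. One count of pairs therefore supports the limit theorem, the variance theory and studentised inference. In applications, the neighbourhoods must reflect joint dependence, since a latent factor shared across the experiment can be invisible to every pair of units.

## References

Barbour, A. D., M. Karoński and A. Ruciński (1989). A central limit theorem for decomposable random variables with applications to random graphs. *Journal of Combinatorial Theory, Series B* 47, 125–145.

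Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Annals of Probability* 10, 1047–1050.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability* 32, 1985–2028.

Eichelsbacher, P. and B. Rednoß (2023). Kolmogorov bounds for decomposable random variables and subgraph counting by the Stein–Tikhomirov method. *Bernoulli* 29. Numbering follows arXiv:2107.03775.

Harshaw, C., Y. Wang and F. Sävje (2022). A design-based Riesz representation framework for randomized experiments. arXiv preprint.

Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

Janson, S. (1988a). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability* 16, 305–312.

Janson, S. (1988b). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23, 439–448.

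Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8, 210–293. Numbering follows arXiv:1109.1880.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 2, 583–602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25, 790–809.

Yang, Y. (2025). Design-based inference under random potential outcomes. arXiv preprint.

Zhang, Z.-S. (2021). Berry–Esseen bounds for self-normalized sums of local dependent random variables. arXiv:2104.03683.

## Appendix A Notation Summary

| Symbol | Meaning |
|---|---|
| $\zeta_j$ | Centred unit-level estimator |
| $N_j$, $\mathcal G_n$ | Neighbourhood of $j$; set of neighbouring ordered pairs |
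| $D_n$, $d_n$ | Largest and mean neighbourhood size |
| $K_r$, $\kappa$ | Constant in (2.2); $K_4/\sigma_0$ |
| $W_n$ | Standardised estimation error |
| $V(\mathcal E)$ | Variance estimator based on the pairs in $\mathcal E$ |

## Appendix B Lemmas and Proofs

**Proof of Theorem 1.** In the sum $\sigma_n^2=\sum_{j,k}\nu_{nj}\nu_{nk}\mathbb E[\zeta_j\zeta_k]$, only the $nd_n$ pairs in $\mathcal G_n$ contribute. Each contributes at most $K_2^2/n^2$, by Cauchy–Schwarz and (2.2). The $O_p$ statement follows from Chebyshev's inequality. ∎

**Lemma 1.** *Under Assumptions 1, 2$_{(r=4)}$ and 3(b), every admissible $\mathcal E$ satisfies*

$$
\mathbb E\big(V(\mathcal E)-\sigma_n^2\big)^2\le4K_4^4D_n^3/n^3.
$$

**Proof.** Since $\mathcal E$ contains every correlated pair, $V(\mathcal E)$ has mean $\sigma_n^2$. It has at most $nD_n$ terms. Each has $L^2$ norm at most $(K_4/n)^2$, so any two have covariance at most $(K_4/n)^4$.

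The term $(j,k)$ can be correlated with the term $(l,m)$ only if $l$ or $m$ lies in $N_j\cup N_k$. By symmetry of $\mathcal G_n$, there are at most $2\cdot2D_n\cdot D_n$ such pairs $(l,m)$. The variance is therefore at most $nD_n\cdot4D_n^2\cdot(K_4/n)^4$. ∎

**Proof of Theorem 2.** Put

$$
X_j=\frac{\nu_{nj}\zeta_j}{\sigma_n},\qquad
T_j=\sum_{k\in N_j}X_k,\qquad
Q=\sum_jX_jT_j=\frac{V(\mathcal G_n)}{\sigma_n^2},
$$

and write $W=W_n=\sum_jX_j$. By (2.2) and Assumption 4, $\|X_j\|_4\le\kappa/\sqrt n$, and hence $\|T_j\|_4\le D_n\kappa/\sqrt n$. Lemma 1 and Hölder's inequality give, respectively,

$$
\mathbb E|Q-1|\le a:=\frac{2\kappa^2D_n^{3/2}}{\sqrt n},\qquad
\sum_j\mathbb E\big[|X_j|T_j^2\big]\le b:=\frac{\kappa^3D_n^2}{\sqrt n}.
$$

Since $|e^{-\mathrm ix}-(1-\mathrm ix)|\le x^2/2$ for real $x$,

$$
\mathrm iW+sQ=\mathrm i\sum_jX_j(1-\mathrm isT_j)=\mathrm i\sum_jX_je^{-\mathrm isT_j}+R_s,
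\qquad \mathbb E|R_s|\le\frac{s^2b}{2}. \tag{B.1}
$$

Multiply by $e^{\mathrm isW}$ and take expectations. Each term $\mathbb E[X_je^{\mathrm is(W-T_j)}]$ vanishes, because $X_j$ is centred and is independent of $W-T_j$ by Assumption 3(a). The characteristic function $\varphi(s)=\mathbb Ee^{\mathrm isW}$ has derivative $\mathbb E[\mathrm iWe^{\mathrm isW}]$, so

$$
\varphi'(s)+s\varphi(s)=\mathbb E\big[\{s(1-Q)+R_s\}e^{\mathrm isW}\big].
$$

For $0\le s\le t$, the right side has modulus at most $s(a+tb/2)$. Therefore

$$
\big|e^{t^2/2}\varphi(t)-1\big|
=\Big|\int_0^te^{s^2/2}\{\varphi'(s)+s\varphi(s)\}\,\mathrm ds\Big|
\le\Big(a+\frac{tb}2\Big)e^{t^2/2}.
$$

This is (3.2) for $t\ge0$, and conjugation gives it for $t<0$. If $D_n=o(n^{1/4})$, then $a,b\to0$. The characteristic functions thus converge pointwise to $e^{-t^2/2}$, which by Lévy's continuity theorem is equivalent to $W_n\xrightarrow{d}\mathcal N(0,1)$. ∎

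**Proof of Theorem 3.** Multiply the bound in Lemma 1 by $n^2$, and use Chebyshev's inequality for the $O_p$ statement. ∎

**Proof of Corollary 1.** By (4.2) and Assumption 4, $V(\mathcal E_n)/\sigma_n^2\to1$ in probability. Apply Theorem 2 and Slutsky's theorem. ∎

The rest of this appendix is needed only for Theorem 4. We keep the notation above and note that (B.1) does not use Assumption 3(b). The device of deleting a neighbourhood from $Q$ appears in Zhang (2021, Lemma 4.2).

**Lemma 2.** *Under the assumptions of Theorem 4, let $g:\mathbb R\to\mathbb R$ have supremum norm and Lipschitz constant at most $B$. Then*

$$
\big|\mathbb E[(\mathrm iW+sQ)e^{\mathrm isW}g(Q)]\big|\le B(2+s^2/2)\,b.
$$

**Proof.** Obtain $Q_j$ from $Q=\sum_{(k,l)\in\mathcal G_n}X_kX_l$ by deleting the terms with an index in $N_j$. There are at most $2D_n^2$ of them. The centred variable $X_j$ is independent of $(W-T_j,Q_j)$, so

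$$
\big|\mathbb E[X_je^{\mathrm is(W-T_j)}g(Q)]\big|
\le\mathbb E\big[|X_j|\,|g(Q)-g(Q_j)|\big]
\le 2BD_n^2\Big(\frac{\kappa}{\sqrt n}\Big)^3=\frac{2Bb}{n}.
$$

Multiply (B.1) by $e^{\mathrm isW}g(Q)$, take expectations, and apply this bound for each $j$. ∎

**Proof of Theorem 4.** Let $\chi$ equal $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$, and be linear in between. Fix $t>0$. For $0\le s\le t$, consider either of the families

$$
g_s(q)=(1-\chi(q))e^{s^2q/2},\qquad g_s(q)=\chi(q)e^{(s^2-t^2)q/2}.
$$

Both are bounded and Lipschitz in $q$, uniformly in $s\in[0,t]$, and both satisfy $\partial_sg_s(q)=sq\,g_s(q)$. Since $W$ and $Q$ are integrable, we may differentiate under the expectation:

$$
\frac{\mathrm d}{\mathrm ds}\mathbb E[e^{\mathrm isW}g_s(Q)]=\mathbb E[(\mathrm iW+sQ)e^{\mathrm isW}g_s(Q)].
$$

By Lemma 2, this tends to zero uniformly on $[0,t]$. Hence $\mathbb E[e^{\mathrm itW}g_t(Q)]-\mathbb E[g_0(Q)]\to0$.

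For the first family, $0\le g_t\le e^{-t^2/2}$, so $\limsup_n\mathbb E[1-\chi(Q)]\le e^{-t^2/2}$. As $t$ is arbitrary, $\mathbb E[1-\chi(Q)]\to0$. The second family then gives

$$
\mathbb Ee^{\mathrm itW}-\mathbb E\big[\chi(Q)e^{-t^2Q/2}\big]\to0\qquad\text{for every }t>0. \tag{B.2}
$$

Suppose that $Q\to1$ in probability. The function $\chi(q)e^{-t^2q/2}$ is bounded and continuous, so (B.2) gives $\mathbb Ee^{\mathrm itW}\to e^{-t^2/2}$. Thus $W\xrightarrow{d}\mathcal N(0,1)$.

Conversely, suppose that $W\xrightarrow{d}\mathcal N(0,1)$. Taking $t=\sqrt2$ and $t=2$ in (B.2) gives $\mathbb E[\chi(Q)e^{-Q}]\to e^{-1}$ and $\mathbb E[\chi(Q)e^{-2Q}]\to e^{-2}$. It follows that

$$
\mathbb E\big[1-\chi(Q)+\chi(Q)(e^{-Q}-e^{-1})^2\big]\to0.
$$

The integrand is at least $\min\{1,(e^{-Q}-e^{-1})^2\}$. Hence $e^{-Q}\to e^{-1}$, and so $Q\to1$, in probability. ∎
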